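# A SECANT CONDITION FOR GLOBAL WEAK CONTINUITY OF M-ESTIMATORS, AND WHEN IT IS NECESSARY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke proved that an M-functional is weakly continuous on a whole Prohorov neighbourhood of the model if ψ is smooth and bounded and its derivative is bounded with nonsingular mean. We reach this conclusion for bounded continuous ψ from an inequality on difference quotients. The new conditions are also necessary, in any dimension, when ψ is two-sided, which is a strong form of nonmonotonicity. For location, and for Mallows regression with an intercept, positive continuous weights, a full-rank design and independent errors, we determine all Borel scores, not almost surely zero, whose estimating equation has a weakly continuous root near the model. At normal errors the bisquare Mallows equation has such a root exactly when the weights are $O(\|z\|^{-2})$, so bounded influence is not enough.

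2020 *Mathematics subject classification*: primary 62G35; secondary 62F35, 49J53.
Keywords and phrases: M-functionals, Prohorov metric, weak continuity, redescending scores.

## 1. Introduction

Hampel [7] tied the qualitative robustness of an estimator $T[F_n]$, where $F_n$ is the empirical distribution, to weak continuity of the functional $T$. An M-functional is a solution of

$$(1.1)\qquad K_G(\tau)=\int_R\psi(x,\tau)\,dG(x)=0 .$$

Here $G$ is a distribution on a separable metric space $R$, the parameter set $\Theta$ lies in Euclidean space $E^r$, and $\psi:R\times\Theta\to E^r$ is Borel in $x$. We call $\tau$ a *root for* $G$ if the integral exists and vanishes. Fix a model distribution $F=F_\theta$, with $\theta$ interior to $\Theta$. We say that ψ has a *continuous root* if there is a weakly continuous $T$ on some Prohorov neighbourhood of $F$ such that $T[F]=\theta$ and each $T[G]$ is a root for $G$.

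Clarke [2] obtained continuity at $F$ for smooth ψ. In [3] he gave sufficient conditions for Lipschitz ψ through generalized Jacobians, and in [4] he showed that his smoothness Conditions W yield a continuous root. For a monotone location score, Huber [8, Section 3.2] characterized continuity of the point of sign change of $K_G$. Fasano *et al.* [5] proved continuity of regression M-functionals at distributions where the loss has a unique minimizer. Barczy and Páles [1] studied, for $r=1$, when every weighted sample has a unique point of sign change. These results do not decide which nonmonotone ψ have a continuous root.

Our aim is to decide this from ψ and $F$ alone. Theorem 1 replaces Conditions W by the weaker Conditions V, which require neither derivatives nor a Lipschitz bound. It shows that Conditions V are necessary for two-sided ψ, whatever rule is used to select the root. Theorem 2 puts them in infinitesimal form for Lipschitz ψ. It also shows that, in Clarke's smooth setting, his nonsingularity assumption is necessary whenever certain covariance matrices are nonsingular. Theorem 3 classifies location and Mallows regression equations, in the setting described in the abstract, without assuming regularity or two-sidedness of the score.

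Some ingredients are borrowed. The limits of difference quotients in Theorem 2 go back to Thibault, and Kummer [10] used them to characterize Lipschitz invertibility of a single map. The sufficiency half of Theorem 2 is akin to stability results for set-valued integrals; see Le [11]. The auxiliary Lemma 3 adapts the familiar fact that a continuous right inverse between spaces of equal dimension is open. Inverse square weights appear in Simpson *et al.* [13], where they protect standard errors from breakdown.

## 2. Conditions W and Theorem 1 of Clarke

Write $d$ for the Prohorov metric, $n(\epsilon,F)=\{G\mid d(G,F)<\epsilon\}$, and $\delta_x$ for a point mass. The sets $n(\epsilon,F)$ are convex, and $d(G,(1-t)G+tH)\le t$. The letter $D$ denotes a closed ball in $\Theta$ with centre $\theta$ and positive radius. A dot over a function denotes $\partial/\partial\tau$.

CONDITIONS W. For some $D$:

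- W0: $\theta$ is a root for $F$;
- W1: $\psi$ and $\dot\psi$ are continuous on $R\times D$;
- W2: $\psi$ and $\dot\psi$ are bounded on $R\times D$;
- W3: $\int\dot\psi(x,\theta)\,dF(x)$ is nonsingular.

CLARKE [4, THEOREM 1]. *Under Conditions* W *the root nearest to $\theta$ is a continuous root.*

Besides invariance of domain and Brouwer's fixed point theorem, we use the almost sure weak convergence of empirical distributions [14] and the following form of Fatou's lemma [6]. Let $G_k\to G$ weakly, and let $f,f_1,f_2,\dots$ be Borel functions with a common lower bound. If $f(x)\le\liminf_{k\to\infty,\,y\to x}f_k(y)$ for all $x$, then

$$(2.1)\qquad \int f\,dG\le\liminf_k\int f_k\,dG_k .$$

In particular $K_G(\tau)$ is jointly continuous in $G$ and $\tau\in D$ when ψ is bounded and continuous on $R\times D$.

## 3. Assumptions and main results

For $\sigma\ne\tau$, and for a real function $f$ on $R$, put

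$$\Delta_{\sigma\tau}(x)=\frac{\psi(x,\sigma)-\psi(x,\tau)}{\|\sigma-\tau\|},\qquad f_\epsilon(x)=\inf\{f(y)\mid \operatorname{dist}(x,y)<\epsilon\}.$$

The function $f_\epsilon$ is upper semicontinuous, hence Borel.

CONDITIONS V. For some $D$ and some $\epsilon>0$:

- V0: $\theta$ is a root for $F$;
- V1: $\psi$ is bounded and continuous on $R\times D$;
- V2: for any distinct $\sigma,\tau\in D$ there is a vector $u$ with $\|u\|\le1$ such that $f=u\cdot\Delta_{\sigma\tau}$ satisfies
$$f\ge-1\ \text{ on }R,\qquad \int\min(f_\epsilon,1)\,dF\ge\epsilon .$$

The first inequality in V2 limits the effect of gross errors, and the second that of rounding.

Call a distribution $H$ *regular* if $K_H$ exists and is continuously differentiable near $\theta$, and let $M_H$ be its derivative at $\theta$. For locally integrable location scores, every smooth compactly supported density is regular. Regular distributions form a convex set.

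Call ψ *nondegenerate* if $0$ is interior to $\{K_H(\theta)\mid H\text{ regular}\}$. Call a unit vector $v$ *two-sided* if $0$ is interior to

$$S_v=\{(K_H(\theta),M_Hv)\mid H\text{ regular}\}\subset E^{2r}.$$

Equivalently, for each $(a,b)\neq0$ some regular $H$ has $a\cdot K_H(\theta)+b\cdot M_Hv<0$. The existence of one such $v$ implies nondegeneracy. Call ψ *two-sided* if every unit vector is two-sided. The proof of Theorem 3 shows that every bounded, continuous, nonmonotone location score taking both signs is two-sided.

**THEOREM 1.** (a) *Under Conditions* V *the root nearest to $\theta$ is a continuous root $T$. For $G,G'$ in a Prohorov neighbourhood of $F$,*

$$(3.1)\qquad \|T[G']-T[G]\|\le\frac2\epsilon\Big\|\int\psi(x,T[G])\,d(G'-G)(x)\Big\| .$$

*In particular $T$ is Lipschitz in total variation there.*

(b) *A two-sided ψ has a continuous root if and only if Conditions* V *hold.*

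(c) *A nondegenerate ψ has a continuous root that is Lipschitz in total variation if and only if Conditions* V *hold.*

For a unit vector $v$, let $J(x,v)$ be the closed convex hull of all limits of $\Delta_{\sigma_k\tau_k}(y_k)$, where $y_k\to x$, $\sigma_k,\tau_k\to\theta$ and $(\sigma_k-\tau_k)/\|\sigma_k-\tau_k\|\to v$. A *slope* in direction $v$ is a Borel function $\xi$ with $\xi(x)\in J(x,v)$ for $F$-almost all $x$.

**THEOREM 2.** *Assume* V0 *and* V1*, and let ψ be Lipschitz in $\tau\in D$ uniformly in $x$.*

(a) *If no slope, in any direction, has $F$-mean zero, then Conditions* V *hold.*

(b) *Suppose in addition that either* W1 *holds, or $R$ is open in $E^p$ and $\psi(x,\tau)=\varphi(h(x,\tau))$, where $\varphi:E^p\to E^r$ is locally Lipschitz, $h$ is continuously differentiable and $\partial h(x,\theta)/\partial x$ is nonsingular for all $x$. If a slope $\xi$ has mean zero, then Conditions* V *fail. If moreover $(\psi(\cdot,\theta),\xi)$ has a nonsingular covariance matrix under $F$, then ψ has no continuous root.*

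Under W1 the only slope in direction $v$ is $\dot\psi(\cdot,\theta)v$. Thus Conditions W imply Conditions V, and Theorem 1(a) contains Clarke's theorem. Furthermore, if W0–W2 hold and $(\psi(\cdot,\theta),\dot\psi(\cdot,\theta)v)$ has nonsingular covariance for all $v\ne0$, then W3 is necessary and sufficient for a continuous root.

For regression let $Z=\{z\in E^r\mid z_1=1\}$, $R=Z\times E$, $\Theta=E^r$ and

$$(3.2)\qquad \psi((z,y),\tau)=w(z)\,z\,\varphi(y-z\cdot\tau),$$

where $w$ is positive and continuous. The case $r=1$ is the location model. Let $F$ be the law of $(z,z\cdot\theta+e)$, where $z\sim P$ and $e\sim Q$ are independent and $P$ is not carried by a proper linear subspace. Define the lower semicontinuous function

$$\varphi_*(y)=\liminf_{s,t\to y,\ s\ne t}\frac{\varphi(t)-\varphi(s)}{t-s}\in[-\infty,\infty].$$

**THEOREM 3.** *Let φ be any Borel function with $\int\varphi\,dQ=0<\int|\varphi|\,dQ<\infty$. Then* (3.2) *has a continuous root if and only if φ is bounded and continuous and, possibly after replacing φ by $-\varphi$, one of the following holds:*

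(i) *φ is nondecreasing, it is strictly increasing on some open interval of positive $Q$-measure, and $w(z)\|z\|$ is bounded;*

(ii) *$\varphi_*$ is bounded below, $\int\varphi_*\,dQ>0$, and $w(z)\|z\|^2$ is bounded.*

Recall that $\{T_n\}$ is robust at $G$ if the maps $G'\mapsto\mathscr L_{G'}(T_n)$ are equicontinuous at $G$ for the Prohorov metrics. The theorems transfer to estimators by the usual arguments; compare Mizera [12].

**COROLLARY.** *Let $R$ be complete. Under Conditions* V*, or under the conditions in Theorem* 3*, there are estimators $T_n$ with the following properties at every $G$ in a neighbourhood of $F$: they are robust, they converge in probability to a constant which is $\theta$ when $G=F$, and $K_{F_n}(T_n)\to0$ in probability.*

*Conversely, suppose that ψ is bounded and continuous in $\tau$ on $R\times D$ and that such estimators exist. Then ψ has a continuous root, so the necessary conditions of Theorems* 1(b)*,* 2(b) *and* 3 *apply in their respective settings.*

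## 4. Essential proofs

A sequence $(G_k,\sigma_k,\tau_k)$ is *critical with direction* $v$ if $G_k\to F$ weakly, the points $\sigma_k\neq\tau_k$ tend to $\theta$, and

$$v_k=\frac{\sigma_k-\tau_k}{\|\sigma_k-\tau_k\|}\to v,\qquad \int\Delta_k\,dG_k\to0,\qquad\text{where }\Delta_k=\Delta_{\sigma_k\tau_k}.$$

**LEMMA 1.** *Assume* V0 *and* V1*. The following are equivalent, where $D$ may be decreased:*

(i) *Conditions* V *hold;*

(ii) *for some $m,\eta\in(0,1]$,*

$$(4.1)\qquad \|K_G(\sigma)-K_G(\tau)\|\ge m\|\sigma-\tau\|\qquad(\sigma,\tau\in D,\ G\in n(\eta,F));$$

(iii) *there is no critical sequence.*

*Under* (i) *one may take $m=\epsilon/2$ and $\eta=\epsilon/4$.*

PROOF OF LEMMA 1. Compactness of the unit sphere shows that (ii) and (iii) are equivalent.

Assume (i). Take $f$ as in V2 and put $g=\min(f,1)$, so that $g_\epsilon=\min(f_\epsilon,1)$. The closed $\epsilon/4$-neighbourhood of $\{g_\epsilon>t\}$ lies in $\{g>t\}$. Hence $G(g>t)\ge F(g_\epsilon>t)-\epsilon/4$ for $G\in n(\epsilon/4,F)$. Integrating over $-1\le t\le1$ gives $\int f\,dG\ge\int g\,dG\ge\epsilon/2$, which proves (4.1).

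Assume (ii). Put $\kappa=\min(m,\eta/2)$ and fix $\sigma\ne\tau$. The convex set $\{\int\Delta_{\sigma\tau}\,dG\mid G\in n(\eta,F)\}$ has distance at least $m$ from the origin. So there is a unit vector $u_0$ such that the bounded continuous function $f=u_0\cdot\Delta_{\sigma\tau}$ satisfies $\int f\,dG\ge\kappa$ throughout $n(\eta,F)$.

Let $q$ be a $(1-\kappa)$-quantile of $f_\kappa$ under $F$. Let $F'\le F$ be a measure of mass $1-\kappa$ that equals $F$ on $\{f_\kappa<q\}$ and vanishes on $\{f_\kappa>q\}$. Given $\alpha>0$, let $\pi(x)$ be the first point of a fixed dense sequence with $\operatorname{dist}(x,\pi(x))<\kappa$ and $f(\pi(x))<f_\kappa(x)+\alpha$. The map $\pi$ is Borel, and for every $y$ the distribution $F'\circ\pi^{-1}+\kappa\delta_y$ is within $\kappa$ of $F$. Letting $\alpha\to0$ and taking the infimum over $y$ gives

$$\int f_\kappa\,dF'+\kappa\inf f\ge\kappa .$$

The left side is at most $q$, so $q>0$. Put $\ell=\max(0,-\inf f)$. Then $q-\inf f\ge\ell$, and therefore

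$$\int\min(f_\kappa,q)\,dF=\int f_\kappa\,dF'+\kappa q\ge\kappa(1+\ell).$$

Let $A=(1+\ell)/\kappa$. If $q\le A$, it follows that $\int\min(f_\kappa,A)\,dF\ge\kappa(1+\ell)$. If $q>A$, then $F(f_\kappa\ge A)\ge\kappa$, and the same integral is at least $\kappa A-(1-\kappa)\ell\ge\kappa(1+\ell)$. Thus V2 holds with $u=u_0/A$ and $\epsilon=\kappa^2$. □

**LEMMA 2.** *Let $\Omega\subset E^r$ be open and let $g:\Omega\to E^r$ be continuous and injective. Then $g$ is a homeomorphism onto an open set. If $a\in\Omega$ and continuous maps $g_k$ tend to $g$ uniformly on compact sets, then $g(a)\in g_k(\Omega)$ for large $k$.*

PROOF OF LEMMA 2. The first assertion is invariance of domain. Take a closed ball in $g(\Omega)$ centred at $g(a)$. For large $k$ the map $p\mapsto g(a)+p-g_k(g^{-1}(p))$ sends this ball into itself, and so has a fixed point. □

PROOF OF THEOREM 1(a). By (4.1), $K_G$ is injective on $D$ for all $G$ near $F$. As $G\to F$ we have $K_G\to K_F$ uniformly on $D$. By Lemma 2, every $G$ near enough to $F$ therefore has exactly one root $T[G]$ in $D$. Joint continuity of $K$ and compactness of $D$ make $T$ continuous. So far only V0, V1 and injectivity have been used.

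Applying (4.1) to $G'$ at the points $T[G]$ and $T[G']$ gives (3.1). □

**LEMMA 3.** *Let ψ be nondegenerate with a continuous root $T$. Then for some $D$ and $\epsilon$, condition* V1 *holds and every root in $D$ for a distribution $G\in n(\epsilon,F)$ equals $T[G]$.*

PROOF OF LEMMA 3. Choose regular $H_0,\dots,H_r$ such that the $K_{H_i}(\theta)$ are the vertices of a simplex with $0$ in its interior. Let $B(\tau)$ be the matrix with columns $K_{H_i}(\tau)$. For $\tau$ near $\theta$ it has rank $r$, and its kernel is spanned by a vector with positive entries. Put

$$C=\{c\in E^{r+1}\mid\min_i c_i=0\},\qquad |c|=\sum_i|c_i|.$$

A difference of two points of $C$ has a nonnegative coordinate and a nonpositive coordinate. Vectors with this property form a closed cone that meets $\ker B(\theta)$ only at $0$. Hence there are $\gamma>0$ and a ball $D_0$ about $\theta$ on which $B$ is Lipschitz and

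$$(4.2)\qquad\|B(\tau)(c-c')\|\ge\gamma|c-c'|\qquad(c,c'\in C).$$

Any vector can be moved into $C$ along the kernel, so $B(\tau)$ maps $C$ homeomorphically onto $E^r$. In particular Lemma 2 applies to open subsets of $C$.

For $c\in C$ let $G^c=(G+\sum c_iH_i)/(1+|c|)$. A point $\tau\in D_0$ is a root for $G^c$ exactly when $K_G(\tau)$ exists and

$$(4.3)\qquad K_G(\tau)+B(\tau)c=0 .$$

Choose $\epsilon$ so that $T$ maps $n(2\epsilon,F)$ continuously into $D_0$, and let $\Omega=\{c\in C\mid|c|<\epsilon\}$. For $G\in n(\epsilon,F)$ the map $g_G(c)=T[G^c]$ is continuous on $\Omega$, and it is injective by (4.2) and (4.3). Thus $O=g_F(\Omega)$ is an open neighbourhood of $\theta$. On $O$ the function $K_F(\tau)=-B(\tau)g_F^{-1}(\tau)$ exists and is continuous.

Fix $\tau\in O$, and let $L$ be the convex set of those $G\in n(\epsilon,F)$ for which $\tau$ is a root. The subset $\{G\in L\mid T[G]=\tau\}$ is closed in $L$ and contains some $F^c$. It is also open in $L$. Indeed, suppose that $G_k\to G$ in $L$ and $T[G]=\tau$. Then $g_{G_k}\to g_G$ uniformly on compact sets, so for large $k$ Lemma 2 gives $c_k$ with $g_{G_k}(c_k)=\tau$. Since $K_{G_k}(\tau)=0$, (4.3) forces $c_k=0$, that is, $T[G_k]=\tau$. As $L$ is connected,

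$$(4.4)\qquad G\in n(\epsilon,F),\quad \tau\in O,\quad K_G(\tau)=0\quad\Longrightarrow\quad T[G]=\tau .$$

To prove V1 we use the following construction twice. Suppose that $\tau_k\to\tau\in O$, $0<t_k\to t$ and $t_k\psi(x_k,\tau_k)\to\zeta$. Define $c_k,c\in C$ by

$$K_F(\tau_k)+t_k\psi(x_k,\tau_k)+B(\tau_k)c_k=0,\qquad K_F(\tau)+\zeta+B(\tau)c=0 .$$

Then $c_k\to c$ by (4.2). Let $G_k$ be the normalization of $F+t_k\delta_{x_k}+\sum_i c_{k,i}H_i$. If $t+|c|<\epsilon$, then (4.4) gives $T[G_k]=\tau_k$ for large $k$.

If ψ is unbounded on every $R\times D$, take $\tau_k\to\theta$ and $x_k$ with $\|\psi(x_k,\tau_k)\|\to\infty$. Put $t_k=\gamma\epsilon/(2\|\psi(x_k,\tau_k)\|)$ and pass to a subsequence so that $\zeta$ exists. Then $t=0$, $0<|c|\le\epsilon/2$ and $G_k\to F^c$. Hence $g_F(c)=\theta=g_F(0)$, contradicting injectivity.

So ψ is bounded on some $R\times D$ with $D\subset O$. Decrease $D$ and fix $t_k=t>0$ so small that $t+|c|<\epsilon$ whenever the $\tau_k$ lie in $D$; this is possible by (4.2). Let $(x_k,\tau_k)\to(x,\tau)$ in $R\times D$, and take any subsequence along which $t\psi(x_k,\tau_k)$ has a limit $\zeta$. Then $G_k$ tends to the normalization $G$ of $F+t\delta_x+\sum c_iH_i$, and $T[G]=\tau$. The equation $K_G(\tau)=0$ gives $\zeta=t\psi(x,\tau)$. Hence ψ is continuous on $R\times D$. □

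**LEMMA 4.** *If ψ has a continuous root, no critical sequence has a two-sided direction.*

PROOF OF LEMMA 4. Suppose that $(G_k,\sigma_k,\tau_k)$ is critical with a two-sided direction $v$. Then ψ is nondegenerate, so Lemma 3 applies. Put $\Gamma_k(H)=(K_H(\tau_k),\int\Delta_k\,dH)$. For regular $H$ we have $\Gamma_k(H)\to(K_H(\theta),M_Hv)$.

Finitely many points of $S_v$ have $0$ in the interior of their convex hull. Hence there is $\beta>0$ such that, for large $k$, every vector of norm at most $\beta$ equals $\Gamma_k(H)$ for some mixture $H$ of the corresponding distributions.

By V1 and criticality, $t_k=\|\Gamma_k(G_k)\|/\beta\to0$. Choose mixtures $H^{(k)}$ with $\Gamma_k(G_k)+t_k\Gamma_k(H^{(k)})=0$. The distributions $(G_k+t_kH^{(k)})/(1+t_k)$ tend to $F$ and have both $\sigma_k$ and $\tau_k$ as roots. This contradicts Lemma 3. □

PROOF OF THEOREM 1(b) AND (c). Sufficiency is part (a). Necessity in (b) follows from Lemmas 3, 4 and 1.

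For (c), Lemma 3 gives V1. Suppose there is a critical sequence. Let $c_k,c'_k\in C$ solve (4.3) for $G_k$ at $\sigma_k$ and $\tau_k$ respectively. Both tend to $0$, so (4.4) gives $T[G_k^{c_k}]=\sigma_k$ and $T[G_k^{c'_k}]=\tau_k$ for large $k$. These two distributions differ by at most $2|c_k-c'_k|$ in total variation. Hence $\|\sigma_k-\tau_k\|\le A|c_k-c_k'|$ for a constant $A$. By (4.2) and (4.3),

$$\|K_{G_k}(\sigma_k)-K_{G_k}(\tau_k)\|\ge\gamma|c_k-c_k'|-\|(B(\sigma_k)-B(\tau_k))c'_k\|\ge\Big(\frac\gamma A-o(1)\Big)\|\sigma_k-\tau_k\| .$$

This contradicts criticality, and Lemma 1 gives Conditions V. □

PROOF OF THEOREM 2. (a) Suppose there is a critical sequence with direction $v$. Regard the laws of $(X,\Delta_k(X))$, $X\sim G_k$, as measures on the product of the completion of $R$ with a compact ball. They are tight, so a subsequence converges to a law $\Pi$. Its first marginal is $F$, and its second marginal has mean zero.

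Any point $(x,\zeta)$ in the support of $\Pi$ with $x\in R$ is a limit of points $(y_k,\Delta_k(y_k))$ along a subsequence. Thus $\zeta\in J(x,v)$. Since $J(x,v)$ is closed and convex, the conditional mean of $\zeta$ given $x$ is a slope of mean zero. This is excluded, so Lemma 1 gives Conditions V.

(b) We first show that every $\zeta\in J(x,v)$ has the following property:

$$(4.5)\qquad\text{there are regular }H_k\to\delta_x\text{ with }M_{H_k}v\to\zeta .$$

The vectors with this property form a closed convex set, so we may assume that $\zeta=\lim\Delta_{\sigma_k\tau_k}(y_k)$ as in the definition of $J(x,v)$. Under W1 take $H_k=\delta_x$.

In the other case, the maps $h(\cdot,\tau)$ with $\tau$ near $\theta$ are uniformly bi-Lipschitz diffeomorphisms on a small ball about $x$. Any $H$ with a bounded density on that ball is regular, and

$$M_H=\int\varphi'(h(y,\theta))\,\dot h(y,\theta)\,dH(y).$$

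To see this, mollify φ. The mollified derivatives converge to $\varphi'$ locally in $L^1$, and the images of $H$ under the maps $h(\cdot,\tau)$ have uniformly bounded densities. So the derivatives of the mollified versions of $K_H$ converge uniformly near $\theta$.

Put $t_k=\|\sigma_k-\tau_k\|$, $p_k=h(y_k,\tau_k)$ and $e=\dot h(x,\theta)v$. Then $h(y_k,\sigma_k)=p_k+t_ke+o(t_k)$. Let $U$ and $W$ be independent and uniform on $[0,1]$ and on the unit ball respectively. Let $H_k$ be the law of the local preimage of $p_k+t_kUe+t_k^2W$ under $h(\cdot,\theta)$. For large $k$ it is regular, and $H_k\to\delta_x$. Integrating over $U$ gives

$$M_{H_k}v=t_k^{-1}\,\mathbb E\big[\varphi(p_k+t_ke+t_k^2W)-\varphi(p_k+t_k^2W)\big]+o(1)=\Delta_{\sigma_k\tau_k}(y_k)+o(1).$$

This proves (4.5).

Now let $\xi$ be a slope of mean zero in direction $v$. By [14] and the strong law, there are points $x_i$ with $\xi(x_i)\in J(x_i,v)$ such that

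$$k^{-1}\sum_{i\le k}\delta_{x_i}\to F,\qquad k^{-1}\sum_{i\le k}\xi(x_i)\to0 .$$

Replacing each point mass by an approximation from (4.5) gives regular $G_k\to F$ with $M_{G_k}v\to0$. If $s_k\downarrow0$ fast enough, then $(G_k,\theta+s_kv,\theta)$ is critical. So Conditions V fail.

By (4.5) and V1, the vector $(\psi(x,\theta),\xi(x))$ lies in the closure of $S_v$ for almost every $x$. It has mean zero. If its covariance is nonsingular, every nonzero linear functional of it is negative with positive probability. Then $v$ is two-sided, and Lemma 4 excludes a continuous root. □

PROOF OF THEOREM 3. The homeomorphism $(z,y)\mapsto(z,y-z\cdot\theta)$ lets us assume that $\theta=0$ and $F=P\times Q$. Let $e_1$ be the first coordinate vector.

*Step 1: sufficiency.* In both cases V0 and V1 hold, since $\|z\|\ge1$. Let $G_k\to F$, let $\sigma_k\ne\tau_k$ tend to $0$, and let $v_k\to v$. We have

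$$f_k(z,y):=-v_k\cdot\Delta_k(z,y)=w(z)(z\cdot v_k)^2q_k(z,y),$$

where $q_k$ is the difference quotient of φ between $y-z\cdot\sigma_k$ and $y-z\cdot\tau_k$. We set $q_k=0$ if these points coincide.

In case (i), $f_k\ge0$. There is a bounded open set of positive $F$-measure on which $|z\cdot v|$ is bounded away from zero and $y$ stays in a compact part of the interval of strict increase. For large $k$ this set has positive $G_k$-measure and $f_k>0$ on it. So $K_{G_k}(\sigma_k)\ne K_{G_k}(\tau_k)$. It follows that $K_G$ is injective on some fixed $D$ for all $G$ near $F$, and the first paragraph of the proof of Theorem 1(a) applies.

In case (ii), repeated bisection shows that every difference quotient of φ is at least $\inf\varphi_*$. So the $f_k$ have a common lower bound. With the convention $0\cdot\infty=0$, (2.1) gives

$$\liminf_k\int f_k\,dG_k\ge\int w(z)(z\cdot v)^2\,dP\int\varphi_*\,dQ>0 .$$

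Thus no sequence is critical, and Lemma 1 and Theorem 1(a) apply.

*Step 2: a continuous root forces nondegeneracy.* From now on let $T$ be a continuous root, bounded on $n(\epsilon,F)$ with $\epsilon<1$, and fix $z_0\in Z$. Mixing $F$ with a small multiple of $\delta_{z_0}\times N(0,1)$ shows that φ is locally Lebesgue integrable.

Suppose that $\varphi\ge0$ Lebesgue almost everywhere, or that $\varphi\le0$ almost everywhere. Choose $G^\circ=P\times Q^\circ\in n(\epsilon/2,F)$, where $Q^\circ$ has a positive density. The first coordinate of (1.1) at $G^\circ$ shows that $\varphi=0$ almost everywhere, so $K_{G^\circ}\equiv0$. Equation (1.1) at $G_y=(1-\epsilon/2)G^\circ+(\epsilon/2)\delta_{(z_0,y)}$ then reads $\varphi(y-z_0\cdot T[G_y])=0$. The argument of φ is continuous in $y$ and differs boundedly from $y$, so it takes every real value. Thus $\varphi\equiv0$, which is excluded.

Hence $\int\varphi g$ takes both signs as $g$ ranges over smooth compactly supported densities. Each $H=\delta_z\times g$ is regular, with

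$$(4.6)\qquad K_H(\tau)=w(z)z\int\varphi(y)g(y+z\cdot\tau)\,dy .$$

Since $Z$ spans $E^r$, ψ is nondegenerate. By Lemma 3, φ is bounded and continuous and $w(z)\|z\|$ is bounded.

*Step 3: monotone φ.* We may take φ nondecreasing. Suppose (i) fails. Let $O$ be the open set of points near which φ is constant. Every open interval meeting the support of $Q$ then meets $O$. So there are finitely supported $Q_k\to Q$ carried by $O$, and by continuity φ takes both signs on $O$.

Since $\int\varphi\,dQ_k\to0$, we can arrange $\int\varphi\,dQ_k=0$ by adding a vanishing mass at one of two fixed points of $O$ and normalizing. Then $te_1$ is a root for $P\times Q_k$ for all small $t$. This contradicts Lemma 3.

*Step 4: a nonmonotone φ is two-sided.* Given a unit vector $v$ and $(a,b)\ne0$, choose $z\in Z$ so that $\alpha=a\cdot z$ and $\beta=(b\cdot z)(v\cdot z)$ are not both zero. By (4.6),

$$a\cdot K_H(0)+b\cdot M_Hv=w(z)\int\varphi\,(\alpha g+\beta g').$$

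Suppose this is nonnegative for all $g$. Then $\alpha\varphi-\beta\varphi'\ge0$ in the distributional sense. If $\beta=0$, φ has constant sign. If $\beta\ne0$, the function $e^{-\alpha y/\beta}\varphi(y)$ is monotone. For $\alpha=0$ this makes φ monotone. For $\alpha\ne0$ the function tends to zero at one end of the line, so again φ has constant sign. All these conclusions are false. Hence ψ is two-sided, and (4.1) holds by Theorem 1(b) and Lemma 1.

*Step 5: the conditions on $\varphi_*$.* Let $\mathscr U$ be the convex set of finite mixtures of uniform laws on intervals. If $Q'\in\mathscr U$ gives weight $p_i$ to the uniform law on $[s_i,t_i]$, put

$$\lambda(Q')=-\frac{d}{dt}\int\varphi(y-t)\,dQ'(y)\Big|_{t=0}=\sum_ip_i\frac{\varphi(t_i)-\varphi(s_i)}{t_i-s_i}.$$

We have $K_{P\times Q'}(te_1)=\int w(z)z\,dP\int\varphi(y-t)\,dQ'$. So (4.1) gives $m',\eta'\in(0,1)$ with $|\lambda|\ge m'$ on $\mathscr U\cap n(\eta',Q)$. This set is convex and λ is affine. After changing the sign of φ if necessary, we have $\lambda\ge m'$ on it.

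Fix a member of $\mathscr U\cap n(\eta'/2,Q)$ and mix it with an arbitrary uniform law, given weight $\eta'/2$. The inequality $\lambda\ge m'$ bounds all difference quotients of φ from below. Hence $\varphi_*$ is bounded below.

If $\int\varphi_*\,dQ=\infty$, it is positive. Otherwise choose points $y_i$ whose empirical laws tend to $Q$ and for which the averages of $\varphi_*(y_i)$ tend to $\int\varphi_*\,dQ$. For $i\le k$, replace $\delta_{y_i}$ by the uniform law on an interval within $1/k$ of $y_i$ whose difference quotient is at most $\varphi_*(y_i)+1/k$. The resulting mixtures tend to $Q$, so $\int\varphi_*\,dQ\ge m'$.

*Step 6: the condition on $w$.* Choose a finitely supported $P_0$ and $Q_0\in\mathscr U$ with $\lambda(Q_0)>0$ and $P_0\times Q_0\in n(\eta/2,F)$. Since φ is not monotone, some uniform law $Q_1$ has $\lambda(Q_1)<0$. For $\tilde z\in Z$ and $0\le t\le\eta/2$, the distribution $G_t=(1-t)P_0\times Q_0+t\,\delta_{\tilde z}\times Q_1$ is regular and lies in $n(\eta,F)$. Moreover

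$$-M_{G_t}=(1-t)\lambda(Q_0)\int w(z)zz^{\mathsf T}dP_0+t\lambda(Q_1)w(\tilde z)\tilde z\tilde z^{\mathsf T}.$$

These symmetric matrices are nonsingular by (4.1), and the one at $t=0$ is positive semidefinite. By continuity they are all positive definite. Taking the trace at $t=\eta/2$ bounds $w(\tilde z)\|\tilde z\|^2$ independently of $\tilde z$. Thus (ii) holds. □

PROOF OF THE COROLLARY. Let $T$ be a continuous root. Multiplying $T-\theta$ by a continuous cutoff function of $d(G,F)$ gives an everywhere continuous functional $\tilde T$ that equals $T$ near $F$. Hampel [7, Theorem 2] states that, for an everywhere weakly continuous functional, $\tilde T[F_n]$ is robust and consistent at every distribution. For $G$ near $F$, [14] shows that almost surely $\tilde T[F_n]$ is eventually a root for $F_n$.

Conversely, let $T[G]$ be the limit of $T_n$ under $G$. Letting $n\to\infty$ in the definition of robustness shows that $T$ is continuous. So $T[G]$ is interior to $D$ for $G$ near $F$. Since ψ is bounded and continuous in $\tau$ on the compact set $D$, the uniform strong law [9] gives $\sup_D\|K_{F_n}-K_G\|\to0$ almost surely. Hence $K_G(T[G])=0$. □

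Two-sidedness cannot be dropped from Theorem 1(b). At the normal location model, a bounded, odd, continuous, strictly increasing singular φ has a continuous root by Theorem 3(i). It has $\varphi_*\equiv0$, so the argument of Step 5 shows that Conditions V fail.

Finally let $Q=\Phi$ be standard normal, and consider

$$\varphi_\alpha(y)=y\,(1-y^2/c^2)_+^{\alpha},\qquad\alpha>0,$$

which is Tukey's bisquare when $\alpha=2$. Integration by parts gives $\int\varphi_\alpha'\,d\Phi=\int y\varphi_\alpha\,d\Phi>0$. So for every $\alpha$ the location root nearest to $\theta$ is weakly continuous at the model itself, and $-\varphi_\alpha$ never satisfies (ii). The function $(\varphi_\alpha)_*$ is bounded below exactly when $\alpha\ge1$. By Theorem 3, (3.2) with score $\varphi_\alpha$ has a continuous root if and only if

$$\alpha\ge1\qquad\text{and}\qquad\sup_z w(z)\|z\|^2<\infty .$$

For Huber's score the corresponding condition is only $\sup_z w(z)\|z\|<\infty$. Thus for $r\ge2$ the bounded influence weights $w(z)=\min(1,b/\|z\|)$ give a continuous root with Huber's score, but none with the bisquare. On the other hand, the location score $\operatorname{sign}(y)|y|^{1/2}e^{-y^2}$ satisfies (ii) and has a continuous root, although it is neither monotone nor Lipschitz.

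## References

[1] M. Barczy and Zs. Páles, 'Existence and uniqueness of weighted generalized ψ-estimators', arXiv:2211.06026.

[2] B. R. Clarke, 'Uniqueness and Fréchet differentiability of functional solutions to maximum likelihood type equations', *Ann. Statist.* **11** (1983), 1196–1205.

[3] ———, 'Nonsmooth analysis and Fréchet differentiability of M-functionals', *Probab. Theory Related Fields* **73** (1986), 197–209.

[4] ———, 'A remark on robustness and weak continuity of M-estimators', *J. Austral. Math. Soc. Ser. A* **68** (2000), 411–418.

[5] M. V. Fasano, R. A. Maronna, M. Sued and V. J. Yohai, 'Continuity and differentiability of regression M functionals', *Bernoulli* **18** (2012), 1284–1309.

[6] E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk, 'Fatou's lemma for weakly converging probabilities', *Theory Probab. Appl.* **58** (2014), 683–689.

[7] F. R. Hampel, 'A general qualitative definition of robustness', *Ann. Math. Statist.* **42** (1971), 1887–1896.

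[8] P. J. Huber, *Robust statistics* (Wiley, New York, 1981).

[9] R. I. Jennrich, 'Asymptotic properties of non-linear least squares estimators', *Ann. Math. Statist.* **40** (1969), 633–643.

[10] B. Kummer, 'The inverse of a Lipschitz function in $R^n$: complete characterization by directional derivates', IIASA Working Paper WP-89-084 (Laxenburg, 1989).

[11] T. Le, 'Graphical stability of set-valued integrals under measure perturbations', arXiv:2607.19035.

[12] I. Mizera, 'Qualitative robustness and weak continuity: the extreme unction?', *IMS Collections* **7** (2010), 169–181.

[13] D. G. Simpson, D. Ruppert and R. J. Carroll, 'On one-step GM estimates and stability of inferences in linear regression', *J. Amer. Statist. Assoc.* **87** (1992), 439–450.

[14] V. S. Varadarajan, 'On the convergence of sample probability distributions', *Sankhyā* **19** (1958), 23–26.
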